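\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\qed}{\hfill\rule[-2pt]{3pt}{6pt}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Power-law convergence of generalized simulated annealing\\
in a model with random barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishimori and Inoue found that the transition probability of Tsallis and Stariolo, with parameter $q<1$, makes the residual energy decay as a power of time in a one-dimensional model whose barriers all have the same height. We show that a power law survives when the heights are random, and in every dimension. The local minima form a lattice and lie on a smooth potential with a single minimum. The barriers are independent, with a bounded density on a compact interval of positive numbers, and the lattice spacing tends to zero on the diffusive time scale. For every $q<1$ we construct a schedule of repeated reheatings whose residual energy is $O(t^{-(1-q)})$. From a uniform start, no schedule gives any power law for the Boltzmann form, and none gives convergence for $q>1$. In one dimension with $0<q<1$, the exponent $1-q$ is optimal, and monotone cooling gives at best $1/\log t$.
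\end{abstract}

\section{Introduction}

Simulated annealing \cite{KGV} with the Boltzmann acceptance probability is reliable but slow. Its convergence is guaranteed by a temperature proportional to $1/\log t$ \cite{Geman,Hajek}, and the residual energy of a system with many local minima is expected to fall only as an inverse power of $\log t$ \cite{HF}. Shinomoto and Kabashima \cite{SK} derived such a law for closely spaced minima that lie on a parabola and are separated by barriers of equal height. Their model has remained a test case for classical and quantum annealing \cite{SST,KN}.

Tsallis and Stariolo \cite{TS} proposed to speed up annealing by a family of acceptance probabilities with a parameter $q$, the Boltzmann form being $q=1$. Nishimori and Inoue \cite{NI} proved weak ergodicity for $q>1$ under power-law cooling, and stressed that this does not imply a fast decrease of the cost. Their evidence for a real gain came from the model of Shinomoto and Kabashima with $q<1$. In the continuum limit they obtained a residual energy proportional to $t^{-(1-q)/q}$.

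That result rests on fine tuning. For $q<1$ the acceptance probability vanishes at a finite barrier height, and near this zero it is very sensitive to small energy differences. The temperature is chosen to put the zero just above the common height of the barriers. If the heights differ, no temperature is tuned to more than a small fraction of them. Nishimori and Inoue made no claim beyond their example, so it was left open whether the gain belongs to the transition probability or to the equal heights.

We answer this question for independent barriers with a bounded density on a compact interval of positive numbers. As in \cite{NI}, the minima lie on a smooth potential with a single minimum, and the continuum limit is taken before the long-time limit. In every dimension, each $q<1$ admits a schedule with residual energy $O(t^{-(1-q)})$. This schedule reheats the system many times and does not depend on the sample of barriers. In contrast, from a uniform start no schedule gives a power law for $q=1$ or convergence for $q>1$, even if it is designed for the sample. In one dimension with $0<q<1$ we also prove that the exponent $1-q$ cannot be improved and that monotone cooling gives at best $1/\log t$. In that case disorder of any strength changes the optimal exponent from $(1-q)/q$ to $1-q$, and makes reheating necessary.

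The optimal rates of Catoni \cite{Catoni} and Trouv\'e \cite{Trouve} concern a fixed finite landscape. Their exponents tend to zero when the energy gaps close at fixed barrier height, as happens here. Choi \cite{Choi} obtains fast cooling by modifying the landscape above a reference energy, whereas our rule sees only the height to be climbed. Franz, Hoffmann and Salamon \cite{FHS} showed that threshold accepting \cite{DS} is optimal among monotone rules on a given landscape, but gave no rate. Non-monotone schedules were studied in \cite{HS,HKT}, and transport driven by temperature cycles is familiar from Brownian motors \cite{Reimann}. We know of no earlier convergence rate for the generalized transition probability over random barriers.

Section 2 defines the process and gives a lemma that is used twice. The power law is proved in section 3. Section 4 treats $q\ge1$, and section 5 contains the sharp results in one dimension. The scope of the results is discussed in section 6.

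\section{Markov process with random barriers}

The space of states is $\Lambda=\{-n,\dots,n\}^d$ with $d\ge1$, and $a=1/n$ is the lattice spacing. Site $i$ represents a local minimum of energy $E(ai)$. The {\it cost function} $E$ is a $C^2$ function on $[-1,1]^d$ with $E(0)=0$ and
\begin{equation}
 c|x|^2\le E(x)\le C|\nabla E(x)|^2,\qquad
 x_\mu\partial_\mu E(x)\ge0\ \mbox{ if } |x_\mu|=1 .
 \label{cost}
\end{equation}
The parabola $|x|^2/2$ is an example, but convexity is not required.

Each bond $e=(i,j)$, where $j-i$ is a positive unit vector, carries a {\it barrier} $B_e$. The barriers are independent and have a common bounded density whose support is an interval $[B_-,B_+]$ with $0<B_-<B_+<\infty$. We write $\PP$ and $\EE$ for their law and expectation. With $\Delta_e=E(aj)-E(ai)$, the rates of the jumps $i\to j$ and $j\to i$ are
\begin{equation}
 \omega_{ij}=u_e=f\Big(\frac{B_e+\Delta_e}{T}\Big),\qquad
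 \omega_{ji}=v_e=f\Big(\frac{B_e}{T}\Big).
\end{equation}
The distribution $P$ of the position obeys the master equation
\begin{equation}
 \frac{dP_i}{ds}=\sum_j(\omega_{ji}P_j-\omega_{ij}P_i).
 \label{master}
\end{equation}
For $d=1$ and equal barriers this is the model of \cite{SK,NI}, restricted to a finite interval. As in those papers, we use the rescaled time $t=a^2s$ and study the {\it residual energy}
\[
 y=\sum_iP_iE(ai).
\]

The {\it generalized transition probability} is
\begin{equation}
 f(z)=[1+(q-1)z]_+^{1/(1-q)},
 \label{tsallis}
\end{equation}
with $f(z)=e^{-z}$ for $q=1$. For $q<1$ we use the usual convention that $f$ is zero where the bracket is negative. More generally, a continuous $f$ {\it has a zero of order} $k>0$ if $f(0)=1$, $f(z)=0$ for $z\ge1$, and $f$ is $C^1$ on $[0,1)$ with $-f'(z)\asymp(1-z)^{k-1}$. Here $\asymp$ means that the ratio lies between two positive constants. After a change of the unit of temperature, (\ref{tsallis}) with $q<1$ has a zero of order $k=1/(1-q)$. For any such $f$, the function $F(b)=f(b/T)$ satisfies
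\begin{equation}
 -F'(b)\asymp T^{-k}(T-b)^{k-1},\qquad F(b)\asymp T^{-k}(T-b)^k
 \qquad(0\le b<T).
 \label{F}
\end{equation}

An {\it annealing schedule} is a measurable function $T(s)$ with values in $[0,\infty]$. All rates are $0$ at $T=0$ and $1$ at $T=\infty$. A schedule may depend on $a$, but it does not observe the position. In the lower bounds it may also depend on the barriers and on the final time.

A statement holds {\it for typical barriers} if its $\PP$-probability tends to one as $a\to0$. Positive constants $c,C$ may change from line to line. They may depend on $d$, $E$, $f$ and the law of the barriers, but never on $a$ or $t$. We always take $a$ small enough that $B_e+\Delta_e\ge B_-/2$.

The following lemma controls time-dependent rates that are nearly symmetric but otherwise arbitrary. Let $K$ be a set of $m$ sites, and let $\epsilon>0$ and $r\ge2$. For $\rho\ge0$ on $K$ define
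\begin{equation}
 \Psi_K(\rho)=\min_g\sum_{i\in K}\rho_i^{\,r}g_i^{1-r},
 \label{Psi}
\end{equation}
where $g$ ranges over the convex hull of the permutations of $(1,e^\epsilon,\dots,e^{(m-1)\epsilon})$.

\begin{Lemma}[Nearly symmetric rates]\label{sym}
Let $g$ be a minimizer in (\ref{Psi}) and put $\psi_i=\rho_i/g_i$. Then
\begin{equation}
 \psi_i>\psi_j\ \Rightarrow\ g_i\ge e^\epsilon g_j .
 \label{order}
\end{equation}
If a process on $K$ starts from the uniform distribution and its rates satisfy $\omega_{ji}\le e^\epsilon\omega_{ij}$ for all pairs at all times, then $P_i\le e^{m\epsilon}/m$ at all times.
\end{Lemma}
{\it Proof}.

The derivative of the sum in (\ref{Psi}) with respect to $g_i$ is $-(r-1)\psi_i^r$. Hence $g$ maximizes the linear form $g'\mapsto\sum_i\psi_i^rg'_i$ over the convex hull, and is a convex combination of maximizing vertices. Each such vertex satisfies (\ref{order}), since otherwise an exchange of two entries would increase the form. Thus $g$ satisfies (\ref{order}).

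Let $\rho$ solve the master equation. Then $\Psi_K(\rho)$ is Lipschitz in time, and at almost every time its derivative may be computed with $g$ held at a minimizer. The derivative is $r\sum_i\psi_i^{r-1}\dot\rho_i$, to which a pair with $\psi_i\ge\psi_j$ contributes
\begin{equation}
 -r(\psi_i^{r-1}-\psi_j^{r-1})
 \big[\omega_{ij}g_i(\psi_i-\psi_j)+(\omega_{ij}g_i-\omega_{ji}g_j)\psi_j\big].
 \label{pair}
\end{equation}
By (\ref{order}) both terms in the bracket are non-negative when $\psi_i>\psi_j$, so $\Psi_K$ does not increase. For $\rho=mP$ this gives $\rho_i^re^{-(r-1)m\epsilon}\le m$. Now let $r\to\infty$.
\qed

\section{Power-law convergence}

In this section $f$ has a zero of order $k>0$. Let $p>0$ be a small number and $\sigma\ge1$ a large one, both to be fixed in Lemma \ref{cycle}. Choose $T_1<T_*<T_2$ with
\[
 \PP(B_e\le T_1)=p/2,\qquad \PP(B_e\le T_2)=p,
\]
and put $\beta_0=\max\{1,1/(T_*-T_1)\}$. A {\it cycle} with parameter $\beta\ge\beta_0$ consists of two parts, with durations measured in the time $s$.
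\begin{enumerate}
\item {\it Heating.} Hold $T=\infty$ for a time $\sigma$.
\item {\it Sweep.} Lower $T$ from $T_*$ to $0$ at the constant speed $\beta^{-(k+1)}$.
\end{enumerate}

Call a bond {\it open} if $B_e\le T_2$. The {\it clusters} are the connected components formed by the open bonds. For small $a$ the process cannot leave its cluster during a sweep. A cluster of two sites whose bond has $B_e\le T_1$ is a {\it low pair}.

\begin{Lemma}[Effect of a sweep]\label{sweep}
Let $K$ be a cluster of $m\ge2$ sites, let $\delta$ be the largest $|\Delta_e|$ on its open bonds, and assume $m\beta\delta\le1$. A sweep carries the uniform distribution on $K$ to a distribution $\nu$ with
\begin{equation}
 \sum_{i\in K}|\nu_i-1/m|\le Cm\beta\delta .
 \label{nu}
\end{equation}
If $m=2$ the mean energy does not increase, and for a low pair it decreases by at least $c\beta\delta^2$. The constants do not depend on $p$, $\sigma$ or $\beta$.
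\end{Lemma}
{\it Proof}.

Only temperatures in $[B_-/2,B_+]$ matter, so the factors $T^{-k}$ in (\ref{F}) may be dropped. Note also that $\delta\le1/(2\beta)$.

While $T\ge B_e+1/\beta$, (\ref{F}) gives $|\log(u_e/v_e)|\le C\beta\delta$. Over the rest of the sweep,
\begin{equation}
 \int|u_e-v_e|\,ds\le C\beta^{k+1}\delta\int_0^{2/\beta}z^{k-1}dz\le C\beta\delta .
 \label{window}
\end{equation}
For each bond, replace $u_e$ by $v_e$ during this last period. By Lemma \ref{sym} the modified process ends with all probabilities at most $e^{Cm\beta\delta}/m$, so it satisfies (\ref{nu}). There are at most $dm$ bonds, and by (\ref{window}) the two processes can be coupled to agree except with probability $Cm\beta\delta$. This proves (\ref{nu}).

For $m=2$ put $b=\min\{B_e,B_e+\Delta_e\}$. The downhill rate is $F(b)$ and the uphill rate is $F(b+\delta)$. Solving the two-state master equation, we find that the final probability of the lower site exceeds that of the upper site by
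\[
 \int[F(b)-F(b+\delta)]
 \exp\Big(-\int_s^{\rm end}[F(b)+F(b+\delta)]\,ds'\Big)ds\ \ge0 .
\]
For a low pair the sweep covers the whole range $T\le b+1/\beta$. On this range the integral in the exponent is at most $C\beta^{k+1}\beta^{-k-1}=C$, whereas
\[
 \int[F(b)-F(b+\delta)]\,ds\ge c\beta^{k+1}\delta\int_0^{1/(2\beta)}z^{k-1}dz\ge c\beta\delta .
\]
The energy decreases by $\delta/2$ times the excess probability.
\qed

\vspace{2mm}
The distribution that enters a sweep is not exactly uniform on the clusters. We control the difference by the entropy produced during heating. Put
\[
 H(P)=\sum_iP_i\log P_i,\qquad I(P)=\sum_{e=(i,j)}(\sqrt{P_i}-\sqrt{P_j})^2 .
\]
These quantities satisfy
\begin{equation}
 H\le\frac d2\log\big(8(a^2+I)\big).
 \label{lsi}
\end{equation}
For $d=1$ this follows from $H\le\log\max_iP_i$ and $\max_iP_i\le a+\sum_i|P_{i+1}-P_i|\le a+2\sqrt I$. For general $d$, the entropy $-H$ is at least the sum of the conditional entropies of each coordinate given the others. The one-dimensional bound on each line and Jensen's inequality then give (\ref{lsi}).

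For $A\ge1$ and $\beta a^2\le1$ define the {\it free energy}
\[
 \Phi_\beta(P)=A\beta y+H-\frac d2\log(\beta a^2)+C_1 .
\]
The Gibbs variational principle gives $\beta y/2+H\ge-\log\sum_ie^{-\beta E(ai)/2}$. By (\ref{cost}) the sum is at most $C(\beta a^2)^{-d/2}$. We can therefore fix $C_1$ so that
\begin{equation}
 \Phi_\beta\ge A\beta y/2 .
 \label{Philow}
\end{equation}

\begin{Lemma}[Contraction of the free energy]\label{cycle}
There are constants $A,p,\sigma$ and $0<\kappa\le1$ for which typical barriers have the following property. Every cluster has at most $M=\lceil\log^2n\rceil$ sites, and if a cycle with $\beta_0\le\beta\le a^{-1/2}$ carries any distribution $P^-$ to $P^+$, then
\begin{equation}
 (1+\kappa\beta a^2)\,\Phi_\beta(P^+)\le\Phi_\beta(P^-)+C\beta a^2 .
 \label{contract}
\end{equation}
\end{Lemma}
{\it Proof}.

Let $m_i$ be the size of the cluster of $i$. Counting trees gives $\PP(m_i\ge j)\le(C_dp)^{j-1}$, where $C_d$ depends only on $d$. For small $p$ all clusters therefore typically have at most $M$ sites, and Lemma \ref{sweep} applies to all of them. Below, $P$ is the distribution between the heating and the sweep, and $y$ and $I$ refer to $P$.

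{\it Heating.} All rates equal one, so
\[
 \frac{dH}{ds}=-\sum_{e=(i,j)}(P_i-P_j)(\log P_i-\log P_j)\le-4I
\]
at each instant. Moreover $I$ does not increase during heating. Indeed, after even reflection of $\Lambda$ to a torus the evolution is an average of translations, and $I$ is convex and translation invariant. The boundary condition in (\ref{cost}) gives $dy/ds\le Ca^2$. Hence
\begin{equation}
 \Phi_\beta(P)\le\Phi_\beta(P^-)-4\sigma I+CA\sigma\beta a^2 .
 \label{heat}
\end{equation}

{\it Sweep on one cluster.} Let $K,m,\delta,\nu$ be as in Lemma \ref{sweep}. Let $Z_K=\sum_{i\in K}P_i$, and let $I_K$ be the part of $I$ that comes from bonds inside $K$. Any two sites of $K$ are joined by a path of fewer than $m$ bonds, so
\begin{equation}
 V_K:=\sum_{i\in K}|P_i-Z_K/m|\le2m^{3/2}\sqrt{Z_KI_K}.
 \label{V}
\end{equation}

Split $P$ on $K$ into its constant part and a remainder. The remainder changes the energy by at most $m\delta V_K$. By Lemma \ref{sweep} the constant part changes it by at most $-cZ_K\beta\delta^2$ for a low pair, by at most $0$ for any other pair, and by at most $CZ_Km^2\beta\delta^2$ in general.

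The relative entropy of $P$ with respect to its constant part does not increase when the sweep is applied to both. Put $\zeta_i=m\nu_i-1$, so that $\sum_i\zeta_i=0$ and $|\zeta_i|\le Cm^2\beta\delta$. The change of $H$ on $K$ is then at most
\[
 \sum_{i\in K}P_i^+\log(m\nu_i)\le\sum_{i\in K}(P_i^+-Z_K/m)\zeta_i
 \le Cm^2\beta\delta\,(V_K+Z_Km\beta\delta).
\]
By (\ref{V}), the terms containing $V_K$ contribute to the change of $\Phi_\beta$ at most
\[
 CAm^2\beta\delta V_K\le\sigma I_K+CA^2\sigma^{-1}m^7\beta^2\delta^2Z_K .
\]

We now sum over the clusters. Write $\delta_i$ for the value of $\delta$ in the cluster of $i$, with $\delta_i=0$ for an isolated site. Then
\begin{equation}
 \Phi_\beta(P^+)-\Phi_\beta(P)\le\sigma I+\beta^2\sum_iP_i\delta_i^2
 \big(U_i-c_0A\,{\bf 1}\{i\mbox{ is in a low pair}\}\big),
 \label{sum}
\end{equation}
where
\[
 U_i=C_0\big({\bf 1}\{m_i=2\}+Am_i^3{\bf 1}\{m_i\ge3\}+A^2\sigma^{-1}m_i^7\big).
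\]
The constants $c_0$ and $C_0$ do not depend on $A$, $p$ or $\sigma$.

{\it Average over the barriers.} For each direction $\mu$ put
\[
 W_i^\mu=U_i-c_0A\,{\bf 1}\{i\mbox{ is in a low pair of direction }\mu\}.
\]
For small $p$ the event in this indicator has probability at least $(p/2)(1-p)^{4d}\ge p/4$, also for sites on the boundary. Thus
\[
 \EE W_i^\mu\le C_0(2dp+C_d'Ap^2+C_d'A^2/\sigma)-c_0Ap/4 .
\]
Choose $A$ large, then $p$ small, then $\sigma$ large, so that each positive term is at most $c_0Ap/16$. Then $\EE W_i^\mu\le-3c_*$ for a constant $c_*>0$. From now on constants may depend on these choices.

Divide $\Lambda$ into boxes with sides between $\ell$ and $2\ell$, where $\ell=\lceil a^{-1/4}\rceil$. The variable $W_i^\mu{\bf 1}\{m_i\le M\}$ has mean at most $-3c_*$, is bounded by $CM^7$, and depends only on bonds within distance $M+1$ of $i$. We split each box into $O(M^d)$ sublattices on which these variables are independent and apply Hoeffding's inequality to each. It follows that, typically, the average of every $W^\mu$ over every box is at most $-2c_*$.

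For a box $Q$, define $Z_Q$ and $I_Q$ as for a cluster. The $\ell^1$ Poincar\'e inequality and the Cauchy--Schwarz inequality give $\sum_{i\in Q}\big|P_i-Z_Q/|Q|\big|\le C\ell\sqrt{Z_QI_Q}$. Therefore
\begin{equation}
 \sum_{i\in Q}P_iW_i^\mu\le-2c_*Z_Q+CM^7\ell\sqrt{Z_QI_Q}
 \le-c_*Z_Q+CM^{14}\ell^2I_Q .
 \label{box}
\end{equation}

Let $\mu$ be a direction in which $|\partial_\mu E|$ is largest at the centre of $Q$, and call this largest value $g_Q$. For $i\in Q$ we have $\delta_i^2\le a^2g_Q^2+Ca^3\ell$. If $i$ is in a pair of direction $\mu$, we also have $\delta_i^2\ge a^2g_Q^2-Ca^3\ell$. The contribution of $Q$ to the last term of (\ref{sum}) is thus at most
\[
 \beta^2a^2g_Q^2\sum_{i\in Q}P_iW_i^\mu+C\beta^2a^3\ell M^7Z_Q .
\]
By (\ref{cost}), $g_Q^2\ge cE(ai)-Ca\ell$ for $i\in Q$. Since $\beta\le a^{-1/2}$, the quantity $\beta a\ell M^7$ tends to zero. Inserting (\ref{box}) and summing over the boxes, we obtain for small $a$
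\begin{equation}
 \Phi_\beta(P^+)\le\Phi_\beta(P)+2\sigma I-c\beta^2a^2y+C\beta a^2 .
 \label{cool}
\end{equation}

{\it Conclusion.} Adding (\ref{heat}) and (\ref{cool}) gives
\begin{equation}
 \Phi_\beta(P^+)\le\Phi_\beta(P^-)-2\sigma I-c\beta^2a^2y+C\beta a^2 .
 \label{both}
\end{equation}
By (\ref{lsi}) and $\log z\le z$ we have $\Phi_\beta(P)\le A\beta y+CI/(\beta a^2)+C$. Together with (\ref{cool}) this yields
\[
 \beta a^2\Phi_\beta(P^+)\le C(I+\beta^2a^2y+\beta a^2).
\]
We multiply this by a small $\kappa$ and add it to (\ref{both}) to obtain (\ref{contract}).
\qed

\vspace{2mm}
The {\it reheating schedule} is defined as follows. Hold $T=\infty$ until $t=1$. Then, for $j=0,1,2,\dots$, run stage $j$, which consists of $\lceil4/(\kappa\beta_ja^2)\rceil$ cycles with parameter $\beta_j=2^j\beta_0$. This schedule depends neither on the sample of barriers nor on the final time.

\begin{Theorem}[Power law]\label{power}
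Let $d\ge1$ and let $f$ have a zero of order $k>0$. For typical barriers and every initial distribution, the reheating schedule gives
\[
 y(t)\le Ct^{-1/k}\qquad\mbox{for all } 1\le t\le a^{-k/3}.
\]
For the generalized transition probability with $q<1$ the bound is $Ct^{-(1-q)}$.
\end{Theorem}
{\it Proof}.

At $t=1$ the free random walk has $P_i\le Ca^d$, so $\Phi_{\beta_0}\le C$. Consider a stage with $\beta_j\le a^{-1/2}$, and let $\Phi^{(j)}$ be the value of $\Phi_{\beta_j}$ at its start. By (\ref{contract}) the free energy is at most $\Phi^{(j)}+C$ after each cycle of the stage, and at most $e^{-2}\Phi^{(j)}+C$ after the last one. By (\ref{Philow}), $\Phi_{2\beta}\le\Phi_\beta+A\beta y\le3\Phi_\beta$. Hence
\[
 \Phi^{(j+1)}\le\Phi^{(j)}/2+C ,
\]
and the free energy stays bounded. Thus $y\le C/\beta_j$ at the start of every cycle of stage $j$. Within a cycle $y$ increases by at most $C\sigma a^2+CMa\le C/\beta_j$.

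In the time $t$, the duration of stage $j$ is of order $\beta_j^{-1}\beta_j^{k+1}=\beta_j^k$. So $t\asymp\beta_j^k$ throughout that stage. For small $a$ the condition $t\le a^{-k/3}$ therefore implies $\beta_j\le a^{-1/2}$, and $y\le C/\beta_j\le Ct^{-1/k}$.
\qed

\begin{flushleft}
{\it Remark 1.} A bond falls out of equilibrium when $T-B_e$ is of order $1/\beta$, as in the usual freeze-out estimate \cite{Zurek}. It then keeps the bias of the effective temperature $1/\beta$, whatever its height. Passing through one such window takes a time $\beta^k$, and a sweep passes through about $\beta$ windows. This extra factor $\beta$ is the difference between our exponent $1/k$ and the exponent $1/(k-1)$ of \cite{NI}.
\end{flushleft}
\begin{flushleft}
{\it Remark 2.} For threshold accepting, $f(z)={\bf 1}\{z\le1\}$, the proof of Lemma \ref{sweep} holds with $k=0$. In that case $u_e=v_e$ except during a time at most $\beta|\Delta_e|$, when only the downhill jump is allowed. Each stage then has bounded duration, and the same argument gives $y(t)\le Ce^{-ct}$ for each fixed $t$ and typical barriers.
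\end{flushleft}

\section{Case of $q\ge1$}

We next show that no schedule gives a power law for the Boltzmann form. The case $d=1$ is treated in section 5, so let $d\ge2$. The method is an energy estimate of Nash--Moser type. Its difficulty is that the rates of different bonds differ by factors exponential in $1/T$. We sort the bonds by percolation levels, in the spirit of critical path analysis \cite{AHL}, and use Lemma \ref{sym} inside the finite clusters.

We need the following known facts on bond percolation with a fixed parameter $p\ne p_c$. Statements about $\Lambda$ hold with probability tending to one.
\begin{enumerate}
\item[(i)] The size of the cluster of the origin in $\mathbb Z^d$, counted as zero if it is infinite, has finite moments of all orders \cite[chapters 6 and 8]{Grimmett}.
\item[(ii)] For $p<p_c$ all clusters in $\Lambda$ have diameter at most $\log^2n$. For $p>p_c$ the same is true except for one {\it giant} cluster $G$, which has at least $c|\Lambda|$ sites \cite{Grimmett,PP}.
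\item[(iii)] Every connected $S\subset G$ with $C(\log n)^{d/(d-1)}\le|S|\le|G|/2$ is joined to $G\setminus S$ by at least $c|S|^{1-1/d}$ open bonds \cite{MR,Pete}.
\end{enumerate}

Write $\langle\cdot\rangle$ for the uniform average over $\Lambda$ and $\|\cdot\|_r$ for the corresponding norms. Put
\[
 D_G(\phi)=\frac{a^{-2}}{|\Lambda|}\sum_{(i,j)\ {\rm open\ in}\ G}(\phi_i-\phi_j)^2 .
\]
By (iii), every $S\subset G$ with $|S|\le|G|/2$ has at least $cn^{-1/2}|S|^{1-1/(2d)}$ open boundary bonds. For small connected sets this holds because there is at least one such bond, and for general sets it follows by summing over components. This is an isoperimetric inequality of dimension $2d$. The associated Sobolev inequality \cite{SC} states that, for $\phi\ge0$,
\begin{equation}
 \|\phi^2{\bf 1}_G\|_{d/(d-1)}\le C\big(D_G(\phi)+(\mbox{median of $\phi$ on $G$})^2\big).
 \label{sobolev}
\end{equation}

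\begin{Theorem}[Absence of a power law]\label{boltz}
Let the initial distribution be uniform.
\begin{enumerate}
\item[(a)] Let $q=1$ and $d\ge2$. For every $\alpha>0$ there is $c_\alpha>0$ such that, for each fixed $t\ge1$ and typical barriers, every schedule has $y(t)\ge c_\alpha t^{-\alpha}$.
\item[(b)] Let $q>1$ and $d\ge1$. For small $a$, every schedule has $y(t)\ge c$ at all times.
\end{enumerate}
\end{Theorem}
{\it Proof}.

We first prove (a). Fix $r\ge2$ with $2/r<\alpha$. Constants may depend on $r$.

{\it Low temperatures.} Let $\beta=C\log(2t)$ with $C$ large, and replace $u_e$ by $v_e$ whenever $1/T>\beta$. At such times
\[
 u_e\log(u_e/v_e)-u_e+v_e\le\tfrac12\max\{u_e,v_e\}(\Delta_e/T)^2\le Ca^2e^{-\beta B_-/4}.
\]
The relative entropy between the original and modified laws of the path up to time $t$ is therefore at most $Cte^{-\beta B_-/4}\le1/50$. By Pinsker's inequality the probability of any event changes by at most $1/10$. We work with the modified process, for which $|\log(u_e/v_e)|\le\epsilon:=C\beta a$ at every positive temperature.

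{\it Blocks.} Put $\gamma=B_-/(2dr)$. Choose levels $b_0<b_1<\dots<b_J=B_+$ with $b_0<B_-$, with gaps at most $\gamma$, and with $\PP(B_e\le b_l)\ne p_c$ for all $l$. At level $l$, declare the bonds with $B_e\le b_l$ open, and let $G_l$ be the giant cluster if the level is supercritical.

The non-giant clusters of all levels are pairwise nested or disjoint, and they include all single sites. The maximal ones therefore partition $\Lambda$, and we call them {\it blocks}. If a bond with $b_{l-1}<B_e\le b_l$ joins two different blocks, its cluster at level $l$ is not contained in a block. Hence that level is supercritical and the bond belongs to $G_l$.

Let $\bar m_i$ be the largest size of a block containing $i$ or a neighbour of $i$. Typically
\begin{equation}
 \max_i\bar m_i\le C\log^{2d}n,\qquad \|\bar m^2\|_{2d}\le C .
 \label{moments}
\end{equation}
The first bound is (ii). For the second, the sites within distance $2\log^2n$ of the boundary contribute $o(1)$. At all other sites the blocks are finite clusters of $\mathbb Z^d$, so (i) and the ergodic theorem apply.

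{\it Energy estimate.} Put $\rho=|\Lambda|P$ and $\Psi=|\Lambda|^{-1}\sum_K\Psi_K(\rho)$, where the sum is over the blocks. Let $g$ and $\psi$ be as in Lemma \ref{sym} on each block, and put $\phi=\psi^{r/2}$. For small $a$ we have $1\le g\le2$, so $\langle\psi\rangle\le1$.

Each bond contributes (\ref{pair}) to the derivative of $\sum_K\Psi_K$. For $\psi_i\ge\psi_j$ we use the elementary inequalities
\[
 (\psi_i^{r-1}-\psi_j^{r-1})(\psi_i-\psi_j)\ge c(\phi_i-\phi_j)^2,\qquad
 (\psi_i^{r-1}-\psi_j^{r-1})\psi_j\le\phi_i^2-\phi_j^2 .
\]
By (\ref{order}), a bond inside a block contributes at most $-cv_e(\phi_i-\phi_j)^2$. For a bond between blocks, $|\omega_{ij}g_i-\omega_{ji}g_j|\le Cv_e\epsilon\min\{\bar m_i,\bar m_j\}$. Its contribution is therefore at most
\[
 -cv_e(\phi_i-\phi_j)^2+Cv_e\epsilon^2(\bar m_i^2\phi_i^2+\bar m_j^2\phi_j^2).
\]
The open bonds of $G_l$ have $v_e\ge e^{-b_l/T}$, and bonds with $B_e>b_{l-1}$ have $v_e\le e^{-(b_l-\gamma)/T}$. We share the negative terms equally among the supercritical levels and obtain
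\begin{equation}
 \frac{d\Psi}{dt}\le\sum_le^{-b_l/T}
 \Big[-cD_{G_l}(\phi)+C\beta^2e^{\gamma/T}\langle\bar m^2\phi^2{\bf 1}_{G_l}\rangle\Big].
 \label{dPsi}
\end{equation}

Since $\langle\psi\rangle\le1$ and $|G_l|\ge c|\Lambda|$, the median of $\phi$ on $G_l$ is bounded. Write $\phi^2=\psi^{1/(2d)}(\phi^2)^{1-1/(2dr)}$. H\"older's inequality with exponents $2d$, $2d$ and $d/(d-1)$, followed by (\ref{moments}) and (\ref{sobolev}), gives
\[
 \langle\bar m^2\phi^2{\bf 1}_{G_l}\rangle
 \le\|\bar m^2\|_{2d}\,\langle\psi\rangle^{1/(2d)}\,
 \|\phi^2{\bf 1}_{G_l}\|_{d/(d-1)}^{1-1/(2dr)}
 \le C\big(D_{G_l}(\phi)+1\big)^{1-1/(2dr)} .
\]
By Young's inequality the bracket in (\ref{dPsi}) is at most
\[
 C(\beta^2e^{\gamma/T})^{2dr}=C\beta^{4dr}e^{B_-/T}.
\]
Every supercritical level has $b_l\ge B_-$. Hence $d\Psi/dt\le C\beta^{4dr}$ at every temperature.

We have $\Psi(0)\le1$ and $\langle\rho^r\rangle\le2^r\Psi$. At time $t$, therefore,
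\[
 \|\rho\|_2\le\|\rho\|_r\le Ct^{1/r}\log^{4d}(2t).
\]
For fixed $\xi\le1$ and small $a$, the Cauchy--Schwarz inequality bounds the probability of $\{|ai|\le\xi\}$ by $C\xi^{d/2}\|\rho\|_2$. This is at most $1/2$ for $\xi=ct^{-1/r}\log^{-4d}(2t)$. The original process thus has $|ai|>\xi$ with probability at least $2/5$, and (\ref{cost}) gives $y\ge c\xi^2\ge c_\alpha t^{-\alpha}$.

We next prove (b). For $q>1$,
\[
 \Big|\frac{d}{db}\log f(b/T)\Big|=\frac1{T+(q-1)b}\le C\qquad(b\ge B_-/2).
\]
All rates are therefore within a constant factor of $f(B_+/T)$, and $|u_e-v_e|\le Cav_e$. Formula (\ref{pair}) with $r=2$ and $g=1$ gives
\[
 \frac{d}{dt}\langle\rho^2\rangle\le f(B_+/T)\big[-cD_\Lambda(\rho)+C\langle\rho^2\rangle\big],
\]
where $D_\Lambda$ includes all bonds. The Nash inequality on a box \cite{SC} reads $\langle\rho^2\rangle^{1+2/d}\le C(D_\Lambda(\rho)+\langle\rho^2\rangle)$. It makes the bracket negative once $\langle\rho^2\rangle$ exceeds a constant. Hence $\|\rho\|_2\le C$ at all times, and $y\ge c$ follows as above.
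\qed

\section{Optimal exponent in one dimension}

Let $d=1$, label the bond $(i,i+1)$ by $i$, and let the initial distribution be uniform. Fix a schedule and a final time $S=t/a^2$, and write $X_s$ for the position.

We use Siegmund's duality \cite{Siegmund}. The {\it dual walk} $Y$ moves on the bonds and runs the schedule backwards from time $S$. From bond $i$ it jumps to $i-1$ at rate $u_i$ and to $i+1$ at rate $v_i$, and it is absorbed at $-n-1$ and $n$. The generator of $X$ acting on $j$ and that of $Y$ acting on $i$ send ${\bf 1}\{j>i\}$ to the same function $u_i{\bf 1}\{j=i\}-v_i{\bf 1}\{j=i+1\}$. Hence
\begin{equation}
 \Pr(X_S>i\mid X_0=j)=\Pr(Y_S<j\mid Y_0=i).
 \label{dual}
\end{equation}

Fix $0<\xi\le1/2$ and put $L=16\lfloor\xi n/16\rfloor$. Start $Y$ at $L/16$ or at $-L/16$, stop it at $\pm L$, and let $\pi_i(s)$ be its distribution. In what follows, sums over bonds run over $|i|<L$ and integrals run over $[0,S]$. Put
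\[
 w_i=u_i+v_i,\qquad R=\int\sum_i|u_i-v_i|\,\pi_i\,ds .
\]
Thus $R$ is the expected total absolute drift of the stopped walk.

\begin{Lemma}[Drift of the dual walk]\label{drift}
For every $|j|<L$,
\begin{equation}
 \int w_j\pi_j\,ds\le2(L+R),\qquad \int\sum_iw_i\pi_i^2\,ds\le2(L+R).
 \label{two}
\end{equation}
If $R\le(L+R)/25$ for both starting points, then $y(t)\ge c\xi^2$ for small $a$.
\end{Lemma}
{\it Proof}.

The time derivative of $\sum_{|i|\le L}|i-j|\pi_i$ is at least $w_j\pi_j-\sum_i|u_i-v_i|\pi_i$. The sum itself lies in $[0,2L]$, which gives the first bound.

For the second, put $h_i=\sum_{-L\le j<i}\pi_j\in[0,1]$ for $-L<i\le L$. Then $\dot h_i=u_i\pi_i-v_{i-1}\pi_{i-1}$, with the rates at $\pm L$ set to zero. It follows that
\[
 \frac{d}{ds}\sum_{-L<i\le L}h_i^2
 =-\sum_iw_i\pi_i^2+\sum_i(u_i-v_i)\pi_i(h_i+h_{i+1}).
\]
The sum on the left lies in $[0,2L]$, and integration gives the second bound.

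Now suppose that $R\le L/24$ for both starting points. Run walks $Y^\pm$ from $\pm L/16$, independently until they meet and together afterwards. Consider
\[
 \chi=Y^+Y^-+2L(Y^+-Y^-)
\]
until the walks meet, one of them reaches $\pm L$, or time $S$ is reached. This function is non-negative, is at most $L^2/4$ at the start, and is at least $L^2$ if $Y^+=L$ or $Y^-=-L$. It is linear in each variable with slope at most $3L$ in absolute value. Its expectation therefore increases by at most $3L\cdot2L/24=L^2/4$. So the probability that one of the walks reaches $\pm L$ by time $S$ before they meet is at most $1/2$.

For $j\ge L$, (\ref{dual}) now gives
\[
 \Pr(-L/16<X_S\le L/16\mid X_0=j)=\Pr(Y_S^-<j\le Y_S^+)\le1/2 .
\]
The sites $j\ge L$ carry at least one fifth of the initial probability. The bound on $y$ follows from (\ref{cost}).
\qed

\begin{Theorem}[Lower bounds in one dimension]\label{one}
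Let $d=1$ and let the initial distribution be uniform. For each fixed $t\ge1$ the following hold for typical barriers.
\begin{enumerate}
\item[(a)] If $f$ has a zero of order $k>1$, every schedule has $y(t)\ge ct^{-1/k}$.
\item[(b)] For the same $f$, every schedule made of at most $a^{-2}/\log^3n$ monotone pieces has $y(t)\ge c/\log(2t)$. If in addition $\EE[1/(B_+-B_e)]<\infty$, every such schedule has $y(t)\ge c$.
\item[(c)] If $f(z)=e^{-z}$, every schedule has $y(t)\ge c/\log(2t)$.
\end{enumerate}
\end{Theorem}
{\it Proof}.

Since $|E'(x)|\le C|x|$, we have $|\Delta_i|\le\delta:=Ca\xi$ for $|i|<L$. Note that $\delta L\le C\xi^2$ and $S\delta^2\le Ct\xi^2$. The numbers $\xi$ and $0<\eta\le1$ below depend on $t$ but not on $a$.

We start with an estimate common to (a) and (b). Put $z_i=T-\min\{B_i,B_i+\Delta_i\}$. If $z_i\le0$, both rates of bond $i$ vanish. Otherwise (\ref{F}) and $k>1$ give
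\begin{equation}
 |u_i-v_i|\le\frac{C\delta}{z_i}\,w_i,\qquad
 \frac{(u_i-v_i)^2}{w_i}\le C\delta^2\max\{z_i,\delta\}^{k-2}.
 \label{rates}
\end{equation}
For $z_i<\delta$ the second bound uses $|u_i-v_i|\le w_i\le Cz_i^k$. Write $R=R_{\rm near}+R_{\rm far}$, where the two terms come from $0<z_i<\eta$ and from $z_i\ge\eta$.

Typically, every interval of length $z$ contains at most $C(Lz+\log L)$ of the barriers $B_i$ with $|i|<L$. This follows from the bounded density and Chernoff's bound, applied to a partition of $[B_-,B_+]$ into intervals of length about $(\log L)/L$. We group the bonds by the dyadic size of $\max\{z_i,\delta\}$ and find, uniformly in $T$,
\[
 \sum_{i:\,0<z_i<\eta}\max\{z_i,\delta\}^{k-2}
 \le CL\eta^{k-1}+C(1+\delta^{k-2})\log^2L\le CL\eta^{k-1}.
\]
The last step holds for small $a$ because $k>1$. The Cauchy--Schwarz inequality and the second bounds in (\ref{two}) and (\ref{rates}) now give
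\begin{equation}
 R_{\rm near}\le\big(2(L+R)\big)^{1/2}\big(CS\delta^2L\eta^{k-1}\big)^{1/2}
 \le C(t\xi^2\eta^{k-1})^{1/2}(L+R).
 \label{near}
\end{equation}

For (a), the first bounds in (\ref{two}) and (\ref{rates}) give
\[
 R_{\rm far}\le C(\delta/\eta)L(L+R)\le C(\xi^2/\eta)(L+R).
\]
Take $\eta=t^{-1/k}$ and $\xi^2=c\eta$ with $c$ small. Then $R\le(L+R)/25$, and Lemma \ref{drift} gives $y\ge ct^{-1/k}$.

For (b), take $\eta=t^{-1/(k-1)}$, so that (\ref{near}) is at most $C\xi(L+R)$. Put
\[
 \Gamma=1+\EE\frac1{B_+-B_e+\eta}\le C\log(2t).
\]
We split $R_{\rm far}$ according to the temperature. If $T\ge B_+-\eta$ and $z_i\ge\eta$, then $3z_i\ge B_+-B_i+\eta$. By (\ref{two}), (\ref{rates}) and the law of large numbers, these times contribute at most
\[
 C\delta(L+R)\sum_i\frac1{B_+-B_i+\eta}\le C\xi^2\Gamma(L+R).
\]

The times with $T<B_+-\eta$ form at most $N=a^{-2}/\log^3n$ intervals. During them, for small $a$, the walk cannot leave a bond with $B_i>B_+-\eta/2$. Typically such a bond occurs among any $\ell=\lceil C_\eta\log L\rceil$ consecutive bonds, with $C_\eta$ depending on $\eta$. In each time interval the walk therefore moves a distance at most $\ell$.

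Apply the generator to the square of this displacement. The expected number of jumps in the interval is then at most $\ell^2$ plus $2\ell$ times the expected absolute drift in the interval. Summing over the intervals, we see that these times contribute to $R_{\rm far}$ at most
\[
 C(\delta/\eta)(N\ell^2+2\ell R)=o(1)(L+R)\qquad(a\to0).
\]
With $\xi^2=c/\Gamma$ and $c$ small, Lemma \ref{drift} gives $y\ge c/\Gamma$. This proves the first claim of (b). Under the additional hypothesis $\Gamma$ is bounded independently of $t$, which proves the second.

For (c), let $\beta=C\log(2t)$. We have $|u_i-v_i|\le\beta\delta w_i$ when $1/T\le\beta$, and $|u_i-v_i|\le C\delta e^{-\beta B_-/4}$ otherwise. Since $S\delta\le CtL$, (\ref{two}) gives
\[
 R\le C\big(\beta\xi^2+te^{-\beta B_-/4}\big)(L+R).
\]
Choose the constant in $\beta$ large and then $\xi^2=c/\beta$ with $c$ small. Lemma \ref{drift} completes the proof.
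\qed

\begin{flushleft}
{\it Remark 3.} Up to a fixed time $t$, the reheating schedule uses $O(a^{-2})$ cycles. By part (b), for $d=1$ and $k>1$ this number is necessary for a power law, up to a factor $\log^3n$.
\end{flushleft}

\section{Discussions}

The advantage of $q<1$ found by Nishimori and Inoue does not depend on equal barriers or on one dimension. In the continuum limit of the random barrier model, the generalized transition probability reaches a residual energy $y$ in a rescaled time $O(y^{-1/(1-q)})$. From a uniform start, the Boltzmann form needs a time larger than every power of $1/y$, whatever the schedule. The range $q>1$, for which weak ergodicity was proved in \cite{NI}, gives no convergence in this model.

In one dimension with $0<q<1$, Theorems \ref{power} and \ref{one} determine the best residual energy up to a constant factor. For example, at $q=1/2$ the decay $t^{-1}$ of \cite{NI} becomes $t^{-1/2}$. The form of a good schedule changes as well. A monotone schedule, such as the one that is optimal for equal barriers, now gives at best a logarithmic decay. It does not converge at all if the density of the barriers vanishes like a power at its upper end.

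The results have several limits. The lower bounds with $t$ fixed as $a\to0$ do not describe the limit $t\to\infty$ on a fixed lattice. They concern the state at the final time and not the best state visited. Our constants depend on the dimension, and the reheating schedule uses a low quantile of the barrier distribution. Most importantly, only the barriers are random, while the bottoms of the wells lie on a smooth surface. The proofs do not cover random well depths, and so they give no conclusion about spin glasses.

We have not proved that the exponent $1-q$ is optimal, or that reheating is necessary, when $d\ge2$ or $q\le0$. For $d\ge2$ the duality of section 5 is unavailable, and one would have to control schedules that stay near the percolation threshold of the barriers.

\end{document}
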